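# Instability of Optimal Shapes under Pre-Shape Mesh Quality Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luft and Schulz improve mesh quality during shape optimization by adding a tangential force to the shape gradient system, and they prove that the stationary shapes are unchanged. We ask whether a minimizer also remains stable, and show that it need not. There are planar shapes which are unstable for every objective they minimize, once the regularization weight is large. If the targeted node density grows at a constant rate along the outer normal, every shape has this property in a sufficiently large hold-all domain. For the uniform target, every shape acquires it after a modification in an arbitrarily small disc. For circles we determine the exact stability threshold. For the Poisson tracking model problem we construct solutions which run away from the unique global minimizer, and solutions which rotate around it forever. Keeping the normal part of the regularizing force removes the instability.

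## 1 Introduction

A shape optimization method which moves a mesh has two tasks. It has to approach an optimal shape, and it has to keep the mesh good enough for solving the state equation. A device for the second task is useful only if it does not defeat the first.

Several such devices are in use. In [17], shape derivatives are represented in a linear elasticity metric which is stiff near the shape. The authors of [6] admit only deformations generated by normal forces. For moving curves it is customary to redistribute nodes by an added tangential velocity (cf. [5, 9]). In [1], tangential and interior motion during shape optimization are selected by minimizing the deformation rate. A tangential *velocity* does not alter the evolving shapes.

Luft and Schulz [12] instead add a tangential *force* to the gradient system, which avoids an additional linear solve. The force is the derivative of the parameterization tracking functional of [11], with its normal component removed in order to protect the shapes. Their consistency result [12, Thrm. 1] states that the modified gradient vanishes exactly at stationary shapes which carry the targeted node density. The modified field is not constructed as the gradient of a functional, however. This leads to the question of this work:

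*Is a minimizer of the original problem still stable after regularization?*

The answer is negative, already for the metric and the model problem of [12]. We identify a property of the shape and the mesh target which forces instability for every objective (Theorem 1). For targets growing at a constant rate in the outward direction, every shape has this property in a large hold-all domain (Theorem 2). For circles the threshold can be computed (Theorem 3). For the uniform target, the affected shapes are $C^3$-open and $C^0$-dense (Theorem 4). The instability carries over to the nonlinear flow (Theorem 5) and produces periodically moving shapes (Theorem 6). None of this contradicts the consistency theorem. It does show that the invariance of intermediate shapes asserted in [12] fails.

We know of no earlier instability result for mesh regularization of this kind, but the mechanism has relatives elsewhere. Tangential follower forces cause flutter of elastic rods [3, 20]. Simultaneous gradient steps for different objectives can produce cycles [14]. Force-generating particles can destabilize a suspension [18], and this is the idea behind our proof of Theorem 4.

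The remainder has two parts. Section 2 treats the linearized flow for general objectives, with graded targets in Section 2.2 and the uniform target in Section 2.3. Section 3 treats the nonlinear flow for the model problem and describes a stable alternative.

## 2 Theoretical Aspects of Stability under Shape Parameterization Tracking

Throughout, $\mathbb D\subset\mathbb R^2$ is a smooth, bounded, simply connected hold-all domain. A shape $\Gamma\subset\mathbb D$ is a smooth simple closed curve, and $\Omega$ is its inside. A prime denotes the derivative in counterclockwise arclength. The unit tangent $\tau$, outer normal $n$ and curvature $\kappa$ satisfy $\tau'=-\kappa n$.

### 2.1 Linearization of the Modified Gradient System

#### 2.1.1 Preliminaries for the Regularized Flow

We recall the objects of [12]. Let $\nabla^s$ be the symmetric gradient. The metric is

$$a(U,V)=\int_{\mathbb D}\mu\,\nabla^sU:\nabla^sV\,dx,\qquad U,V\in H^1_0:=H_0^1(\mathbb D)^2. \tag{1}$$

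The weight $\mu$ equals $\mu_{\max}>0$ on $\overline\Omega$, equals $\mu_{\min}>0$ on $\partial\mathbb D$, and is harmonic in between.

A pre-shape is an embedding $\varphi:S^1\to\mathbb D$ with image $\Gamma$. Given smooth positive functions $g$ on $S^1$ and $q$ on $\mathbb D$, the node density, its target and the tracking functional are

$$\rho=\frac{g}{|\partial_\theta\varphi|}\circ\varphi^{-1},\qquad f=\frac{\int_{S^1}g}{\int_\Gamma q}\,q,\qquad \mathfrak J^\tau(\varphi)=\frac12\int_\Gamma(\rho-f)^2ds. \tag{2}$$

After an integration by parts, the tangential component of the derivative of $\mathfrak J^\tau$ given in [12] equals $\int_\Gamma\rho(\rho-f)'\,\tau\cdot V\,ds$. Descent along the modified gradient for a shape functional $\mathcal J$ is therefore the flow

$$\partial_t\varphi=-\tilde U\circ\varphi,\qquad a(\tilde U,V)=\mathcal{DJ}(\Gamma)[V]+\alpha^\tau\int_\Gamma\rho(\rho-f)'\,\tau\cdot V\,ds\quad\forall V. \tag{3}$$

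Let $\Gamma$ minimize $\mathcal J$, and parameterize it such that $\rho=f$. This is an equilibrium of (3). We assume that $\mathcal{DJ}$ linearizes to $H(n\cdot X,n\cdot V)$, where $H$ is a closed nonnegative symmetric form on $L^2(\Gamma)$ whose domain contains $C^\infty(\Gamma)$. We call every such form a *shape Hessian*.

We consider targets $q$ which are constant on $\Gamma$ and for which $\beta:=\partial_n\log q$ is constant. The optimal shape mesh is then equidistant. The uniform target $q\equiv1$ has $\beta=0$.

A displacement $X$ changes $\rho$ by $-f\,\tau\cdot X'$ to first order. It changes $f$ by $f\beta\,n\cdot X$ plus a constant. With $\alpha:=\alpha^\tau f^2$, the regularizing force in (3) thus linearizes to $\alpha\, b(X,V)$, where

$$b(X,V)=\int_\Gamma\mathcal EX\,(\tau\cdot\overline V)'\,ds,\qquad \mathcal EX=\tau\cdot X'+\beta\,n\cdot X. \tag{4}$$

From here on all forms are extended sesquilinearly to complex fields. The variation of the metric does not contribute, since $\tilde U=0$ at the equilibrium. Hence the nonzero eigenvalues $\lambda$ of the linearized flow are given by

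$$\lambda\,a(X,V)+H(n\cdot X,n\cdot V)+\alpha\,b(X,V)=0\quad\forall V,\qquad X\ne0. \tag{5}$$

Here $X$ and $V$ belong to $\mathcal V:=\{X\in H_0^1:\mathcal EX\in L^2(\Gamma)\}$ and have normal traces in the domain of $H$.

#### 2.1.2 Instability which is Independent of the Objective

We call $\Gamma$ **inherently unstable** if the pencil $\lambda a+b$ on $\mathcal V$ has an eigenvalue with positive real part. This notion involves neither the objective nor the weight $\alpha$.

Since $(\tau\cdot V)'=\mathcal EV-(\kappa+\beta)\,n\cdot V$, we can split $b=b^0+b^1$ with

$$b^0(X,V)=\int_\Gamma\mathcal EX\,\overline{\mathcal EV}\,ds,\qquad b^1(X,V)=-\int_\Gamma(\kappa+\beta)\,\mathcal EX\;n\cdot\overline V\,ds.$$

Put $\|X\|_{\mathcal V}^2=\|X\|_{H^1}^2+b^0(X,X)$. The trace inequality gives

$$|b^1(X,V)|\le C\|X\|_{\mathcal V}\,\|V\|_{L^2(\mathbb D)}^{1/2}\|V\|_{H^1}^{1/2}. \tag{6}$$

The form $b$ also makes sense for a finite union of disjoint shapes. For smooth $V$, integration by parts defines $b(X,V)$ for all $X\in H_0^1$. We need one perturbation result, which follows the pattern of discrete convergence theory [19].

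**Lemma 1 (Persistence of Unstable Eigenvalues).** *Let $b$ belong to a finite union of disjoint shapes. Let $a_j$ and $a$ be forms (1) whose weights lie between fixed positive constants, with $\mu_j\to\mu$ almost everywhere.*

*Let $b_j^0\ge0$ be Hermitian forms on spaces $C_c^\infty\subset\mathcal V_j\subset H^1_0$, complete for the norms $(\|X\|_{H^1}^2+b_j^0(X,X))^{1/2}$. Let $b_j^1$ satisfy (6) on $\mathcal V_j$ with a uniform constant, and put $b_j=b_j^0+b_j^1$. Assume that, along any subsequence,*

$$\sup_j\|X_j\|_{\mathcal V_j}<\infty,\quad X_j\rightharpoonup X\text{ in }H^1_0\quad\Longrightarrow\quad b_j(X_j,V)\to b(X,V)\quad\forall V\in C_c^\infty.$$

*Then every eigenvalue $\lambda_0$ of $\lambda a+b$ with $\operatorname{Re}\lambda_0>0$ is a limit of eigenvalues of $\lambda a_j+b_j$.*

*Proof.* Write $A_j(\lambda)=\lambda a_j+b_j$. For $\operatorname{Re}\lambda\ge\delta>0$, the inequalities of Korn and Young together with (6) give

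$$\operatorname{Re}A_j(\lambda)(X,X)\ge c\|X\|_{\mathcal V_j}^2-C\|X\|_{L^2}^2, \tag{7}$$

uniformly in $j$. So $A_j(\lambda):\mathcal V_j\to\mathcal V_j^*$ is Fredholm of index zero in the right half-plane. It is coercive for large real $\lambda$, so its eigenvalues in this half-plane are isolated. The same holds for $A(\lambda)=\lambda a+b$.

Suppose $X\in H_0^1$ solves $A(\lambda)X=F\in L^2$ against smooth test fields. Then $V\mapsto\langle(\mathcal EX)',\tau\cdot\overline V\rangle$ is bounded in $H^1$, so $(\mathcal EX)'\in H^{-1/2}$. Thus $X\in\mathcal V$, and the equation holds in $\mathcal V^*$. This applies to the weak limits below.

Let $B$ be a small closed disc around $\lambda_0$ with no eigenvalue of $A$ on $\partial B$. Assume that, along a subsequence, $A_j$ has no eigenvalue in $B$. Fix $F\in L^2$ and put $X_j(\lambda)=A_j(\lambda)^{-1}F$.

The norms $\|X_j(\lambda)\|_{\mathcal V_j}$ are uniformly bounded on $\partial B$. Otherwise we normalize an unbounded sequence and pass to a weak limit. By (7) and Rellich's theorem the limit is nonzero, so it is an eigenfunction of $A$ at a point of $\partial B$.

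By the maximum principle, the bound also holds at $\lambda_0$. A weak limit then solves $A(\lambda_0)X=F$. Since $L^2$ is dense in $\mathcal V^*$, the Fredholm operator $A(\lambda_0)$ is surjective, and hence injective. This is a contradiction. ∎

**Theorem 1 (Instability for Every Objective).** *Let $\Gamma$ be inherently unstable. Then there is $c>0$ such that, for every shape Hessian $H$ and all $\alpha\ge\alpha_0(H)$, problem (5) has an eigenvalue with $\operatorname{Re}\lambda\ge c\alpha$. Its eigenfunction changes the shape, i.e. $n\cdot X\not\equiv0$.*

*Proof.* For $\alpha_j\to\infty$, apply Lemma 1 with $a_j=a$, $b_j^0=b^0+H/\alpha_j$ and $b_j^1=b^1$. By the Cauchy–Schwarz inequality, $H(n\cdot X_j,n\cdot V)/\alpha_j=O(\alpha_j^{-1/2})$, so the convergence hypothesis holds. Multiplying the resulting eigenvalues by $\alpha_j$ gives eigenvalues of (5).

If $n\cdot X=0$, testing (5) with $X$ gives $\lambda a(X,X)+\alpha b^0(X,X)=0$, which is impossible for $\operatorname{Re}\lambda>0$. ∎

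It remains to find inherently unstable shapes. Both of our constructions use the fact that a tangential force can have a nonzero resultant.

### 2.2 Inherently Unstable Shapes for Graded Targets

#### 2.2.1 General Shapes in Large Hold-All Domains

Suppose there are too many nodes on the right side of a shape. The regularizer pushes them along the curve to the left, and the resultant drags the whole shape to the left. If the target grows outwards, the right side now lies where even fewer nodes are wanted. Accordingly, for translations $e,\hat e\in\mathbb C^2$ we have

$$b(e,\hat e)=-\beta\int_\Gamma\kappa\,(n\cdot e)(n\cdot\overline{\hat e})\,ds=-\pi\beta\;e\cdot\overline{\hat e}, \tag{8}$$

because $\kappa\,ds$ is the differential of the tangent angle.

**Theorem 2 (Graded Targets).** *Let $\Gamma$ be any shape and $\beta>0$. There is $R$ such that $\Gamma$ is inherently unstable in every hold-all domain containing the disc $B_R(0)$.*

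*Proof.* Constants are independent of $\mathbb D$, and limits refer to $R\to\infty$. Let $Z_e\in H_0^1$ minimize $a(Z,Z)$ among fields with mean value $e$ on $\Gamma$. It is $a$-orthogonal to the space $\mathcal V^0\subset\mathcal V$ of fields with mean value zero.

Write $a(Z_e,Z_{\hat e})=\mathsf Ae\cdot\overline{\hat e}$ with a positive definite matrix $\mathsf A$. Comparison with a logarithmic cutoff of $e$ gives $\|\mathsf A\|\le C/\log R$. The field $Z_e$ solves a transmission problem with the constant surface force $\mathsf Ae/|\Gamma|$. Near $\Gamma$ the weight is uniformly smooth on either side. Local elliptic regularity therefore gives $Z_e\to e$ in $C^2(\Gamma)$. In particular,

$$|b(Z_e,V)|+|b(V,Z_e)|\le C|e|\,\|V\|_{L^2(\Gamma)}.$$

On $\mathcal V^0$ we have $a(V,V)\ge c\|V\|^2_{L^2(\Gamma)}$ and $\operatorname{Re}b(V,V)\ge\frac12b^0(V,V)-C\|V\|^2_{L^2(\Gamma)}$. So for large $\Lambda$ and $\operatorname{Re}\lambda\ge\Lambda$, there is a unique $X_e\in\mathcal V^0$ with

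$$(\lambda a+b)(Z_e+X_e,V)=0\qquad\forall V\in\mathcal V^0.$$

It is holomorphic in $\lambda$ and satisfies $\|X_e\|_{L^2(\Gamma)}\le C|e|/\Lambda$. By (8), testing with the remaining fields $Z_{\hat e}$ reduces the eigenvalue problem to

$$\det\big(\lambda\mathsf A-\pi\beta I+\mathsf E(\lambda)\big)=0,\qquad\|\mathsf E(\lambda)\|\le C/\Lambda+o(1).$$

Choose $\Lambda$ and then $R$ such that $\|\mathsf E\|\le\pi\beta/4$ and $\Lambda\|\mathsf A\|\le\pi\beta/2$. For large $M$, we have $\|(\lambda\mathsf A-\pi\beta I)^{-1}\|\le2/(\pi\beta)$ on the boundary of $\{\operatorname{Re}\lambda\ge\Lambda,\ |\lambda|\le M\}$. By the argument principle, removing $\mathsf E$ does not change the number of zeros in this region. That number is two. ∎

#### 2.2.2 The Stability Threshold for Circles

Let $\Gamma$ be the unit circle and $\mathbb D=B_R(0)$. Let $H$ be rotation invariant, with eigenvalue $H_k>0$ on the $k$-th Fourier mode. For $k\ge1$, let $E_1$ and $E_2$ be the $a$-minimal extensions of $\cos(k\theta)\,n$ and $\sin(k\theta)\,\tau$. We define

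$$a^k_{ij}=\frac{a(E_i,E_j)}{\pi},\qquad d_k=k\big((1+\beta)a_{12}^k-k\,a_{11}^k\big),\qquad\alpha_*=\min_{d_k>0}\frac{H_k\,a_{22}^k}{d_k},$$

with $\min\emptyset=\infty$. By the trace theorem, $a_{11}^k$ and $a_{22}^k$ are comparable to $k$. Hence only finitely many $d_k$ are positive.

**Theorem 3 (Circles).** *Problem (5) has an eigenvalue with positive real part if and only if $\alpha>\alpha_*$. The circle is inherently unstable if and only if $\alpha_*<\infty$. This is the case whenever*

$$\beta>0\quad\text{and}\quad\log R>\frac98\,\frac{\bar\mu}{\mu_{\max}}\Big(1+\frac2\beta\Big)^2, \tag{9}$$

*where $\bar\mu$ is the logarithmic mean of $\mu_{\min}$ and $\mu_{\max}$.*

*Proof.* By rotation and reflection symmetry, (5) splits into the mode $k=0$, the spaces $\operatorname{span}(E_1,E_2)$, and rotated copies of these. The mode $k=0$ has one negative eigenvalue, and the eigenvalue zero from shifting the parameterization.

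For $X=\xi E_1+\eta E_2$ we have $\mathcal EX=((1+\beta)\xi+k\eta)\cos k\theta$. Thus (5) has the matrix

$$\lambda\begin{pmatrix}a^k_{11}&a^k_{12}\\a^k_{12}&a^k_{22}\end{pmatrix}+\begin{pmatrix}H_k&0\\ \alpha k(1+\beta)&\alpha k^2\end{pmatrix},$$

with determinant

$$\det(a^k_{ij})\,\lambda^2+(H_ka_{22}^k-\alpha d_k)\,\lambda+\alpha k^2H_k. \tag{10}$$

The outer coefficients are positive. So there is a root with positive real part exactly if the middle coefficient is negative, which proves the first assertion. Setting $H_k=0$ gives the second.

For (9) we take $k=1$ and identify $\mathbb R^2$ with $\mathbb C$. The traces of $E_1,E_2$ are $(z^2\pm1)/2$. Let $A_0$ and $A_2$ be the energies of the minimal extensions of $1$ and $z^2$, and let $A_{02}$ be their $a$-product. Then

$$4\pi d_1=\beta(A_2-A_0)-2(A_0+A_{02})\ge\big(\sqrt{A_2}+\sqrt{A_0}\big)\big(\beta\sqrt{A_2}-(\beta+2)\sqrt{A_0}\big).$$

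In the unit disc, $z^2-\frac23(|z|^2-1)$ solves $\Delta U+\nabla\operatorname{div}U=0$ and has energy $\frac{4\pi}3\mu_{\max}$. This is a lower bound for $A_2$. To bound $A_0$ we use fields $\chi(|x|)e_1$ with $\chi=1$ on $[0,1]$ and $\chi(R)=0$. Since $\mu$ is affine in $\log|x|$ outside the circle,

$$A_0\le\frac{3\pi}2\min_\chi\int_1^R\mu\,(\partial_r\chi)^2\,r\,dr=\frac{3\pi}{2}\,\frac{\bar\mu}{\log R}.$$

Hence (9) implies $d_1>0$. ∎

**Remark 1 (Size of the Parameters).** The experiments in [12] use $\mu_{\max}=1$ and $\mu_{\min}=0.05$. With these values and $q=|x|^2$ near the circle, condition (9) holds for all $R\ge4.2$.

### 2.3 Inherently Unstable Shapes for the Uniform Target

Now let $\beta=0$. Translations no longer change $\rho-f$, so a different feedback is needed. We first find a curve which responds to an ambient strain by a resultant force. Many small copies of it generate enough strain to drive each other. Finally we join the copies into one shape.

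#### 2.3.1 A Curve which Converts Strain into Force

The fundamental matrix of (1) for the constant weight $\mu_{\max}$ is

$$G_0(x)=\frac{c_0}{\pi}\Big(-\log|x|\,I+\frac{x\otimes x}{3|x|^2}\Big),\qquad c_0=\frac3{4\mu_{\max}}. \tag{11}$$

Let $\gamma$ be a smooth simple closed curve with arclength parameterization $x(s)$. By (4), a stretching $\sigma=\tau\cdot X'$ produces the force $\sigma'\tau$. In the whole plane, this force stretches $\gamma$ at the rate

$$\mathcal T\sigma(s)=\text{p.v.}\!\int\mathsf k(s,t)\,\sigma'(t)\,dt,\qquad\mathsf k(s,t)=\tau(s)\cdot\partial_sG_0\big(x(s)-x(t)\big)\tau(t).$$

The function $\mathsf k(s,t)+\frac{c_0}{\pi(s-t)}$ is smooth near the diagonal. Hence $\mathcal T+c_0|\partial|$ is bounded on $L^2(\gamma)$, where $|\partial|=(-\partial_s^2)^{1/2}$. Consequently there is $\lambda_1\ge0$ with

$$\|(\lambda-\mathcal T)^{-1}\|\le(\operatorname{Re}\lambda-\lambda_1)^{-1}\qquad\text{for }\operatorname{Re}\lambda>\lambda_1.$$

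For $\sigma\in L^2(\gamma)$ and a $2\times2$ matrix $E$ we put

$$\mathsf F\sigma=-\int_\gamma\sigma\tau'\,ds,\qquad\mathsf SE=\tau\cdot E\tau,\qquad\mathsf PE=(E_{11}-E_{22},\,-E_{12}-E_{21}).$$

Thus $\mathsf F\sigma$ is the resultant of $\sigma'\tau$, and $\mathsf SE$ is the stretching caused by the linear field $Ex$.

**Lemma 2 (Resultant Force under Strain).** *There is a curve $\gamma$ such that*

$$\mathsf F(\lambda-\mathcal T)^{-1}\mathsf S=m(\lambda)\,\mathsf P\qquad\text{for }\operatorname{Re}\lambda>\lambda_1, \tag{12}$$

*where $m$ is scalar, holomorphic, not identically zero, and $O(\lambda^{-2})$ as $\lambda\to+\infty$.*

*Proof.* Let $\gamma$ have the symmetry group of an equilateral triangle, including reflection in the $x_1$-axis. The left side of (12) vanishes on skew matrices and is equivariant under this group. The symmetric matrices split into the trivial representation and one copy of the standard representation. Since $\mathsf P$ is equivariant, Schur's lemma gives (12).

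Let $\vartheta$ be the tangent angle. The functions $\cos2\vartheta$ and $\sin2\vartheta$ are of the form $\mathsf SE$, with $\mathsf PE=(2,0)$ and $(0,-2)$ respectively. So for real $\lambda$,

$$4m(\lambda)=-\operatorname{Re}\int_\gamma(e^{i\vartheta})'\,(\lambda-\mathcal T)^{-1}e^{2i\vartheta}\,ds.$$

We expand the resolvent. The term of order $\lambda^{-1}$ is the integral of an exact differential and vanishes. Therefore $4m(\lambda)=I\lambda^{-2}+O(\lambda^{-3})$, where

$$I=-\operatorname{Re}\ \text{p.v.}\!\iint(e^{i\vartheta})'(s)\,\mathsf k(s,t)\,(e^{2i\vartheta})'(t)\,dt\,ds. \tag{13}$$

It remains to achieve $I\ne0$. Consider a vertical line with a bump, given by $\vartheta=\pi/2+\delta u(s)$ with $u$ odd, smooth and compactly supported. This curve is symmetric under reflection and returns to the same line. On the support of $u$ we have $\mathsf k=-\frac{c_0}{\pi(s-t)}+O(\delta)$. Expression (13) for the bump therefore equals

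$$I_b=2\delta^2\,\text{p.v.}\!\iint u'(s)u'(t)\sin\big(\delta u(s)+2\delta u(t)\big)\mathsf k(s,t)\,dt\,ds=2c_0\delta^3\int_{\mathbb R}u\,u'\,|\partial|u\,ds+O(\delta^4).$$

Here we used the antisymmetry of $1/(s-t)$ and the formula $|\partial|u(s)=\frac1\pi\,\text{p.v.}\!\int\frac{u'(t)}{s-t}dt$.

For $u=s/(1+s^2)$ we have $|\partial|u=2s/(1+s^2)^2$, and $\int u\,u'\,|\partial|u\,ds=\pi/32$. This integral is continuous on $H^1(\mathbb R)$. A cutoff of this $u$ and a small $\delta$ thus give $I_b\neq0$.

Take an equilateral triangle with rounded corners, and insert the bump, scaled by $r$, in the middle of each side. Straight pieces do not contribute to (13). The expression is invariant under rotation by $2\pi/3$ and homogeneous of degree $-1$. Hence $I=3I_b/r+O(1)$, which is nonzero for small $r$. ∎

#### 2.3.2 Instability of Many Small Curves

The next step is a point interaction limit in the spirit of Foldy [7]. We use the following theorem of Sakhnovich and Matsaev (cf. [8, Chs. I and III]): *if a compact Hilbert space operator $\mathcal C$ has no nonzero eigenvalue and $\mathcal C+\mathcal C^*$ is Hilbert–Schmidt, then $\mathcal C$ is Hilbert–Schmidt.*

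**Lemma 3 (Collective Instability).** *Let $a$ be the metric of a shape $\Gamma^*$, and let $Q$ be an open square whose closure lies inside $\Gamma^*$. There is a finite union $\Sigma\subset Q$ of congruent shapes with disjoint closed insides such that $\lambda a+b_\Sigma$ has an eigenvalue with positive real part.*

*Proof.* First, we find $Y\in H_0^1\setminus\{0\}$ and $\zeta\in\mathbb C\setminus\{0\}$ with

$$\zeta\,a(Y,V)=\int_Q\mathsf P\nabla Y\cdot\overline V\,dx\qquad\forall V\in H_0^1. \tag{14}$$

The right side defines a compact operator $\mathcal C$ on $(H_0^1,a)$. The coefficients $P_{ljk}$ of $\mathsf P$ are symmetric in all three indices. Hence $\mathcal C+\mathcal C^*$ has the form $\int_{\partial Q}\sum P_{ljk}n_kY_j\overline V_l\,ds$. The trace operator into $L^2(\partial Q)$ factors through $H^{1/2}(\partial Q)$, so its $j$-th singular value is $O(j^{-1/2})$. Thus $\mathcal C+\mathcal C^*$ is Hilbert–Schmidt.

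Now take a real nonzero $\chi\in C_c^\infty(Q)$, and let $Y_k=|k|^{-1}\chi\,e^{ik\cdot x}e_1$ for $k\in\mathbb Z^2\setminus\{0\}$. These fields are the images of an orthonormal sequence under a bounded operator. The numbers $a(\mathcal CY_k,Y_k)=ik_1|k|^{-2}\int\chi^2$ are not square summable. So $\mathcal C$ is not Hilbert–Schmidt, and the quoted theorem gives (14).

Next, take $\gamma$ and $m$ from Lemma 2. By Harnack's inequality, a positive harmonic function on $\{\operatorname{Re}\lambda>\lambda_1\}$ is at least $c/\lambda$ for large real $\lambda$. Therefore $\operatorname{Im}(\zeta m)$ has a zero. Zeros of a real harmonic function are never isolated, while those of $m$ are. So there are $\lambda_0$ with $\operatorname{Re}\lambda_0>\lambda_1$ and $\omega\in\mathbb R\setminus\{0\}$ such that

$$\omega\,\zeta\,m(\lambda_0)=1. \tag{15}$$

Let $G$ be the Green matrix of $a$. Since $\mu$ is constant inside $\Gamma^*$, the difference $G(x,y)-G_0(x-y)$ is smooth on $\overline Q\times\overline Q$. On $L^2(Q;L^2(\gamma))$ define

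$$\mathcal K\sigma(x)=\int_QK(x,y)\sigma(y)\,dy,\qquad K(x,y)\sigma=\mathsf S\,\nabla_x\big(G(x,y)\mathsf F\sigma\big).$$

This operator is compact, because $\mathsf F$ and $\mathsf S$ have finite rank and $\nabla_xG$ is weakly singular.

Put $\sigma(x)=\omega(\lambda_0-\mathcal T)^{-1}\mathsf S\nabla Y(x)$. By (12), (14) and (15), the force density $\mathsf F\sigma$ on $Q$ generates the field $Y$. Hence $\sigma\ne0$ and $(\mathcal T+\omega\mathcal K)\sigma=\lambda_0\sigma$. By the analytic Fredholm theorem, $\lambda_0$ is an isolated eigenvalue of finite multiplicity.

Finally, divide $Q$ into squares $Q_i$ with side $h$ and centers $x_i$. Let

$$\Sigma=\bigcup_i(x_i+\varepsilon\gamma),\qquad\varepsilon=\omega h^2.$$

For $\sigma\in H^1(\Sigma)$, the field $X=\lambda^{-1}\int_\Sigma G(\cdot,y)\sigma'\tau\,ds_y$ satisfies $\lambda a(X,V)=-\int_\Sigma\sigma\,(\tau\cdot\overline V)'ds$. It is thus an eigenfunction as soon as $\tau\cdot X'=\sigma\ne0$. Pulling each component back to $\gamma$, this condition reads

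$$|\varepsilon|\lambda\,\sigma_i=\mathcal T\sigma_i+\omega h^2\sum_jK_{ij}\sigma_j. \tag{16}$$

The term $\mathcal T\sigma_i$ comes from $G_0$ on the $i$-th curve. In all other terms the kernel is smooth. Integrating by parts and expanding at the centers gives, in the operator norm of $L^2(\gamma)$,

$$K_{ii}=O(1),\qquad K_{ij}=K(x_i,x_j)+O\big(|\varepsilon|\,|x_i-x_j|^{-2}\big)\quad(i\ne j).$$

Let $\mathcal K_h$ have the kernel $K_{ij}$ on $Q_i\times Q_j$. This kernel differs from $K(x,y)$ by at most $C\min(|x-y|^{-1},h|x-y|^{-2})$. Schur's test gives $\|\mathcal K_h-\mathcal K\|=O(h|\log h|)$.

Isolated eigenvalues of finite multiplicity persist under small bounded perturbations [10, Ch. IV, §3]. So $\mathcal T+\omega\mathcal K_h$ has an eigenvalue $\lambda_h\to\lambda_0$. Its eigenfunction equals $\omega(\lambda_h-\mathcal T)^{-1}\mathcal K_h\sigma$. It is therefore constant on each $Q_i$, with values in $H^1(\gamma)$, and solves (16) with $\lambda=\lambda_h/|\varepsilon|$. ∎

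#### 2.3.3 Joining the Curves into a Single Shape

Connecting arcs exert regularizing forces of their own. We make these negligible by winding many times around each component of $\Sigma$.

**Theorem 4 (Uniform Target).** *Let $q\equiv1$, let $\Gamma^*$ be any shape, and let $B$ be any open disc meeting $\Gamma^*$. Then there is an inherently unstable shape $\Gamma$ with $\Gamma\setminus B=\Gamma^*\setminus B$. All shapes sufficiently $C^3$-close to $\Gamma$ are inherently unstable as well.*

*Proof.* We may assume that $B$ is centered at $x_*\in\Gamma^*$ and that $B\cap\Omega^*$ is connected. Take $\Sigma=\bigcup\gamma_i\subset B\cap\Omega^*$ from Lemma 3, and let $\ell$ be the length of each $\gamma_i$. Fix disjoint collars of the $\gamma_i$ in $B\cap\Omega^*$, with tubular coordinates $(s,y)\in(\mathbb R/\ell\mathbb Z)\times[-y_0,y_0]$.

Choose a smooth simple arc from $x_*$ into $B\cap\Omega^*$ which crosses every collar exactly twice, along lines $s=\text{const}$. For $j\in\mathbb N$, remove from $\Omega^*$ a thin channel around this arc and round the corners. We arrange that the new boundary contains $\Gamma^*\setminus B_{1/j}(x_*)$ and meets each collar in four segments $s=\text{const}$.

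In each collar apply the twist $(s,y)\mapsto(s+\phi_N(y),y)$, where $\phi_N=\pm N\ell$ near $\pm y_0$. We choose the graph $s=\phi_N(y)$ to contain the curve

$$y=\frac{y_0}{2}\,\frac{\sinh s}{\sinh N\ell},\qquad|s|\le N\ell-1.$$

The two remaining end pieces are chosen with length, curvature and derivative of curvature bounded independently of $N$. The twists extend by the identity to a diffeomorphism of $\mathbb D$. So the result is a shape $\Gamma_j$, and it runs $8N$ times around each $\gamma_i$.

Inside the collars, $\Gamma_j$ consists of $O(N)$ graphs of bounded length, slope and curvature. Outside the collars it does not depend on $N$. Hence

$$\frac1N\int_{\Gamma_j}(1+\kappa^2)|V|^2ds\le\Big(C+\frac{C_j}N\Big)\|V\|_{L^2(\mathbb D)}\|V\|_{H^1}, \tag{17}$$

with $C$ independent of $j$. We let $N=N_j$ grow so fast that all terms $C_j/N_j$, here and below, tend to zero. Then $b_j=b_{\Gamma_j}/(8N_j)$ satisfies (6) uniformly.

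We check the convergence hypothesis of Lemma 1. For smooth $V$,

$$b_j(X_j,V)=-\frac1{8N_j}\int_{\Gamma_j}X_j\cdot\big((\tau\cdot\overline V)'\tau\big)'ds.$$

The part outside the collars is $O(C_j/N_j)$. In the collars the second factor is uniformly bounded. By (17) and Rellich's theorem, we may therefore replace $X_j$ by a smooth approximation of its weak limit $X$, with arbitrarily small error. All but $o(N_j)$ turns converge in $C^3$ to the curves $\gamma_i$, and the integrand is independent of orientation. Thus $b_j(X_j,V)\to b_\Sigma(X,V)$.

Let $\mu_j$ and $\mu^*$ be the weights of $\Gamma_j$ and $\Gamma^*$. The inside of $\Gamma_j$ is contained in $\Omega^*$, so $|\mu_j-\mu^*|$ is subharmonic on both sides of $\Gamma^*$. It is uniformly bounded, and it vanishes on $\partial\mathbb D$ and on $\Gamma^*\setminus B_{1/j}(x_*)$. Comparison with harmonic measure gives $\mu_j\to\mu^*$ off $\Gamma^*$.

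Lemma 1 now shows that $\Gamma_j$ is inherently unstable for large $j$. The last assertion follows from the same lemma, applied to a $C^3$-convergent sequence of shapes. ∎

**Remark 2 (The $p$-Laplacian Metric).** The regularized $p$-Laplacian of [12] linearizes to a multiple of $\int\mu\,\nabla U:\nabla V$. All of Section 2 holds for this form. The second term in (11) is then absent, $c_0$ changes, and $9/8$ in (9) improves to $1/2$. Moreover, $a^k_{11}=a_{22}^k>|a_{12}^k|$ in this case. So for the uniform target, the circle of Theorem 3 has no unstable eigenvalue for any weight.

## 3 Application to the Model Problem

### 3.1 Model Problem Formulation and Nonlinear Instability

The model problem of [12] is

$$\mathcal J(\Gamma)=\frac12\int_{\mathbb D}|y_\Gamma-\bar y|^2dx+\nu|\Gamma|,\qquad-\Delta y_\Gamma=r_1+(r_2-r_1)1_\Omega,\quad y_\Gamma|_{\partial\mathbb D}=0, \tag{18}$$

with $\nu>0$ and $r_1\ne r_2$. Every shape $\Gamma$ is its unique global minimizer for suitable data. Take a smooth compactly supported field $W$ with $|W|\le1$ and $W=n$ on $\Gamma$, and set

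$$\bar y=y_\Gamma-\frac{\nu}{r_2-r_1}\,\Delta\operatorname{div}W. \tag{19}$$

For any shape $\hat\Gamma$ with normal $\hat n$, integration by parts gives

$$\mathcal J(\hat\Gamma)-\mathcal J(\Gamma)=\frac12\|y_{\hat\Gamma}-y_\Gamma\|_{L^2}^2+\nu\int_{\hat\Gamma}(1-W\cdot\hat n)\,ds. \tag{20}$$

Both terms are nonnegative, and the first vanishes only for $\hat\Gamma=\Gamma$. The Hessian is $\nu\int|v'|^2ds$ plus a bounded form on $L^2(\Gamma)$. It is positive definite by (20).

**Theorem 5 (Escape from the Global Minimizer).** *Let $\mathcal J$ be given by (18) and (19), and suppose (5) has an eigenvalue with positive real part. This holds for all large $\alpha$ if $\Gamma$ is inherently unstable. Then (3) has a solution on $(-\infty,0]$ which converges to the equilibrium in $H^{7/2}(S^1)$ as $t\to-\infty$, and whose shape is not constant.*

*Proof.* We first show that $\varphi\mapsto-\tilde U\circ\varphi$ is a $C^3$ map near the equilibrium in suitable spaces. The right side of (3) is the surface force

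$$\big(\nu\kappa-(r_2-r_1)p\big)n+\alpha^\tau\rho(\rho-f)'\tau,$$

where $p$ is the adjoint state. Write $p=\Delta^{-1}y-\Delta^{-1}\bar y$, with the Dirichlet inverse $\Delta^{-1}$. The second summand is a fixed function in $W^{4,r}$ for all $r<\infty$. It is smooth up to $\Gamma$ from either side, but not across $\Gamma$, so it needs separate treatment.

We use the spaces $\mathcal X_1=C^{1,1/2}(S^1)$ and $\mathcal X_0=C^{0,1/2}(S^1)$. Extend the displacement linearly to a $C^{1,1/2}$ deformation of $\mathbb D$, and pull back the equations for $\mu$, $y$, $\Delta^{-1}y$ and $\tilde U$. They become elliptic Dirichlet or transmission problems on fixed domains, with piecewise $C^{0,1/2}$ coefficients depending smoothly on $\varphi$.

The perimeter force is $-\nu\tau'$. For the tangential force, the product of $\rho\tau\in C^{0,\gamma}$ with $(\rho-f)'\in C^{\gamma-1}$ is defined and smooth in $\varphi$ when the Hölder exponent $\gamma$ exceeds $1/2$. We therefore replace the exponent $1/2$ above by $\gamma=3/4$ throughout. Then the force lies in the Hölder–Zygmund space $C^{-1/4}(S^1)$.

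The evaluation $\varphi\mapsto(\Delta^{-1}\bar y)\circ\varphi$ is $C^3$ with values in $C^0\subset C^{-1/4}$, since $\Delta^{-1}\bar y\in C^3$. All other terms are smooth in $\varphi$.

It remains to control the solution operator on such forces. Let $d$ be the distance to $\Gamma$. Consider fields with $|\nabla U|\le Cd^{-1/4}$ and the corresponding scale-invariant interior $C^{0,1/2}$ bound on $\nabla U$. Their traces lie in $C^{0,3/4}$. Every force in $C^{-1/4}$ is the divergence of a matrix field obeying the same weighted bounds. At the equilibrium, weighted Schauder estimates make the transmission problem an isomorphism between these spaces. Multiplication by the pulled-back coefficients is bounded on them, so the inverse depends smoothly on $\varphi$. Hence the vector field is $C^3$ from a neighborhood in $\mathcal X_1=C^{1,3/4}$ to $\mathcal X_0=C^{0,3/4}$.

At the equilibrium, the map from surface force to trace inverts the sum of two Dirichlet-to-Neumann operators. Its principal symbol depends only on $\mu|_\Gamma$, and by (11) it is that of $c_0|\partial|^{-1}I$. In the frame $(n,\tau)$ the linearization is therefore

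$$\mathcal L=-c_0\operatorname{diag}(\nu,\alpha)\,|\partial|+\text{a pseudodifferential operator of order zero}. \tag{21}$$

So $\mathcal L$ is sectorial on $\mathcal X_0$, with domain $\mathcal X_1$ and compact resolvent. By ellipticity, eigenfunctions of (5) have smooth traces, and these are eigenfunctions of $\mathcal L$.

We now use [13, Thrm. 9.1.3]. It applies to a vector field with locally Lipschitz derivative and sectorial linearization, whose spectrum in the open right half-plane is nonempty and bounded away from the imaginary axis. It provides a nonconstant solution which tends to the equilibrium in $\mathcal X_1$ as $t\to-\infty$.

This convergence improves to $H^{7/2}$. Choose the parameter such that $g$ is constant. Then the vector field commutes with shifts of $\theta$. Thus $\varphi(t,\theta+\epsilon(t-t_0))$ solves the equation with the added term $\epsilon\,\partial_\theta\varphi$ and the same value at $t_0$. By Hölder maximal regularity and the implicit function theorem, solutions on $[t_0,t_0+1]$ depend in a $C^3$ manner on $\epsilon$ and on the initial value. This is the parameter trick of Angenent (cf. [13, Ch. 8]). Differentiating twice in $\epsilon$ gives convergence in $C^{3,3/4}\subset H^{7/2}$.

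Suppose the shape were constant. Then $\mathcal{DJ}=0$ and $\tilde U$ is tangential, so $\alpha^\tau\frac{d}{dt}\mathfrak J^\tau=-a(\tilde U,\tilde U)$. Since $\mathfrak J^\tau\ge0$ tends to zero as $t\to-\infty$, this forces $\tilde U=0$, a contradiction. ∎

Thus there are initial pre-shapes arbitrarily close to the optimum whose shapes later have a fixed positive distance from it. Along the way $\mathcal J$ increases, which never happens for the unregularized flow.

**Remark 3 (Line Search).** The functional $\mathcal J+\alpha^\tau\mathfrak J^\tau$ has positive derivative somewhere along this solution. At such a point $-\tilde U$ is an ascent direction for it. A backtracking line search on this functional, as in [12, Algorithm 1], rejects all sufficiently short steps there.

### 3.2 Shapes which Rotate around the Optimum

We return to the circle of Theorem 3. Let $g$ be constant, and let $q$ and $W$ be radial.

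**Theorem 6 (Rotating Shapes).** *Assume $\alpha_*<\infty$, for instance by (9). For every sufficiently small $\varepsilon>0$ there is a weight $\alpha(\varepsilon)$, with $\alpha(\varepsilon)\to\alpha_*$, for which (3) has a solution with shapes*

$$\Gamma(t)=e^{i\omega_\varepsilon t}\,\Gamma_\varepsilon,\qquad t\in\mathbb R,\quad\omega_\varepsilon\ne0.$$

*The curve $\Gamma_\varepsilon$ lies within $O(\varepsilon)$ of the unit circle and is not a circle centered at the origin.*

*Proof.* Write pre-shapes as $\psi=e^{i\theta}(1+w)$ with $w=\xi+i\eta$, and write the velocity in (3) as $e^{i\theta}\mathcal W_\alpha(w)$. The flow commutes with rotations of the plane and with shifts of $\theta$. Hence $e^{i(c+d)t}\psi(\theta-ct)$ is a solution if

$$\mathcal W_\alpha(w)+c\,\partial_\theta w-id\,(1+w)=0,\qquad c,d\in\mathbb R. \tag{22}$$

Let $k$ be the largest index attaining the minimum in the definition of $\alpha_*$. We solve (22) for $2\pi/k$-periodic $w\in\mathcal X_1$ with $\int\eta\,d\theta=0$. The linearization at $(w,d)=0$ is $\mathcal Lw+c\,\partial_\theta w-id$. By (21) it is elliptic and Fredholm of index zero. At $\alpha=\alpha_*$ it acts on Fourier modes as follows.

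- On constants, it is an isomorphism in $(\xi,d)$, since $H_0>0$.
- On a mode $l>k$, it is a matrix $\mathcal L_l+icl$. This is invertible, since the roots of (10) have negative real parts.
- On the mode $k$, the matrix $\mathcal L_k$ has simple eigenvalues $\pm i\omega_0\neq0$.

For $c=\omega_0/k$, the kernel and cokernel thus both have real dimension two. Fix $w_0\ne0$ in the kernel. Substitute $w=\varepsilon(w_0+w_1)$ and $d=\varepsilon d_1$, with $w_1$ in a complement of the kernel, and divide (22) by $\varepsilon$, as in the Hopf theorem [2].

Let $\lambda(\alpha)$ be the eigenvalue of $\mathcal L_k$ passing through $-i\omega_0$. We identify the cokernel with $\mathbb C$. The derivative in $(c,\alpha)$ projects onto it as

$$(\dot c,\dot\alpha)\mapsto ik\,\dot c+\partial_\alpha\lambda(\alpha_*)\,\dot\alpha.$$

This map is bijective, because (10) gives $\operatorname{Re}\partial_\alpha\lambda=d_k/(2\det(a^k_{ij}))>0$. The implicit function theorem yields $(w_1,d_1,c,\alpha)$ for small $\varepsilon$, with $w_1\to0$ and $\omega_\varepsilon=c+d\to\omega_0/k$.

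The normal component of $w_0$ is a nonzero mode of order $k$, since a tangential eigenfunction has a real eigenvalue. Hence $|\psi|$ is not constant. ∎

### 3.3 Comparison with Other Gradient Systems

**Remark 4 (Stability of the Full Gradient System).** Suppose the normal component of the derivative of $\mathfrak J^\tau$ is kept. Then $\mathcal J+\alpha^\tau\mathfrak J^\tau$ decreases along the flow. In (5), $b$ is replaced by the Hessian of a squared residual, which is symmetric and nonnegative. So all eigenvalues at a minimizer are real and nonpositive.

This costs no additional solve and creates no new stationary points. If the full gradient vanishes, tangential test fields give $(\rho-f)'=0$. The normalization then gives $\rho=f$, and $\mathcal{DJ}=0$ follows.

**Remark 5 (Volume Regularization).** The combined system of [12] contains a projection onto fields vanishing on $\Gamma$. If the $a$-orthogonal projection is chosen, the volume term changes $\tilde U$ by a field vanishing on $\Gamma$. The evolution of the shape is then the one studied here.

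## 4 Conclusion and Outlook

Tangential pre-shape regularization preserves stationary shapes, but it does not preserve their stability. For inherently unstable shapes this happens for every objective once the weight is large. Such shapes include circles under mildly graded targets, and they are dense for the uniform target. The cause is the removal of the normal component from the regularizing force, and restoring that component is a remedy.

Our results concern the continuous flow in the plane. The shapes in Theorem 4 are strongly wound, and we do not know whether a convex shape can be inherently unstable for the uniform target. We have not determined whether the rotating solutions attract nearby trajectories. Surfaces, other projections in the volume regularization, and finite element discretizations remain to be studied.
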